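\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\BSE}{\mathtt{BSE}}
\newcommand{\DSE}{\mathtt{DSE}}
\newcommand{\RME}{\mathtt{RME}}
\newcommand{\NA}{\mathtt{NA}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Rarely Does Learning Fail?\\ Exponential Bounds for Dynamic Bayesian Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader commits to a policy in a repeated game against a patient follower who has one of $K$ private types. Can she profit from learning the type? For random follower payoffs and a leader with no dominant action, Albert, Dawkins, Han and Xu give an $O(1/K)$ bound on the probability that she cannot. We show that this probability is $e^{-\Theta(K)}$ for a broad class of payoff densities, including the uniform and Gaussian ones. The only requirement on the leader's matrix, which is also necessary, is that she cannot guarantee its largest entry. With the same failure rate, and for all priors at once, learning strictly beats every static mechanism with communication and every dynamic policy that does not adapt to the type. When the leader's payoffs are distinct, we prove a dichotomy for almost every game: either learning strictly beats communication, or a static strategy is optimal at every horizon and the game has one of two rigid forms. This answers an open question of Albert et al. For exchangeable columns, $n\ge3$ follower actions and no dominant action, it gives failure probability $O(K(1-1/n)^K)$, and the base $1-1/n$ is optimal.
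\end{abstract}

\section{Introduction}

A seller who repeatedly meets the same patient buyer gains nothing by adjusting her price to his past purchases. The buyer anticipates the adjustment, and the best she can do is repeat the optimal one-round price \cite{BB,VD}. Albert, Dawkins, Han and Xu \cite{ADHX} call this the \emph{No Learning Theorem}. They ask whether it is typical of Bayesian Stackelberg games, a class that also models contracting and security.

Their main result (Theorem~3 of \cite{ADHX} and its corollary) is an average-case answer. Fix a leader matrix with no dominant action, and draw $K$ follower matrices independently from a distribution with a certain symmetry. The result states that, with probability $1-O(1/K)$, a policy that adapts to the follower beats the best static strategy.

How rare is the No Learning Theorem really, and what do the games that obey it look like? We show that they are exponentially rare, even when learning is held to a much higher standard, and we describe their structure.

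\subsection{Contributions}

Our first contribution, Theorem~\ref{thm:main}, strengthens the result of \cite{ADHX} in three ways.
\begin{itemize}
\item The failure probability falls from $O(1/K)$ to $e^{-\Theta(K)}$, simultaneously for all priors.
\item The leader may have a dominant action. We exclude only matrices in which a whole row equals the largest entry, and for those learning is never effective.
\item The optimal policy beats two stronger benchmarks by an amount linear in the horizon. One is the optimal randomized menu, in which the follower reports his type. The other is the best dynamic policy that may use threats but plays the same strategies against all types on the path of play.
\end{itemize}
We assume that the follower's matrix has a density whose support contains a neighborhood of a constant matrix. This requires no symmetry and covers both distributions simulated in \cite{ADHX}. It is not implied by the distributional assumption stated there. Example~\ref{ex:assumption} shows that some change to that assumption is needed.

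Our second contribution, Theorem~\ref{thm:dichotomy}, holds for any number of types when the leader's payoffs are distinct. In almost every game, if dynamic play beats the best static strategy at some horizon, then it strictly beats the optimal randomized menu at all long horizons. Otherwise, either one leader action supports an efficient pure Nash equilibrium with every type, or the game resembles pricing. Theorems~\ref{thm:main} and~\ref{thm:dichotomy} answer the closing question of \cite{ADHX}, which asks whether learning strictly beats communication in random games.

Our third contribution, Theorem~\ref{thm:rate}, turns this structure into explicit rates. It determines the worst-case base of the exponential for exchangeable columns and $n\ge3$. Under an explicit condition on the leader's matrix, it determines the failure probability under the worst prior up to a constant factor.

\subsection{Related Work}

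The closest work is \cite{ADHX}, whose model we use. Its geometric step bounds the probability that some leader strategy gives all types a common best response. With $m$ leader actions, Wendel's formula \cite{Wendel} and a union bound already improve that step to $n2^{1-K}\sum_{i=0}^{m-1}\binom{K-1}{i}$. However, differing best responses do not imply that learning is profitable, as Example~\ref{ex:assumption} shows. We therefore study the leader's optimization problem directly. Step~2 in the proof of Theorem~\ref{thm:dichotomy} is a local version of the sub-group argument of \cite{ADHX}.

\subsubsection{Commitment in Repeated Games}

Describing long-run play by one distribution over action pairs per type goes back to repeated games with incomplete information \cite{Hart,Shalev}. Arunachaleswaran, Collina and Schneider \cite{ACS} use this description to compute nearly optimal commitments against an unknown opponent. They also use the fact that options can be added to a feasible menu, which underlies our Lemma~\ref{lem:add}. For a known follower, Collina, Arunachaleswaran and Kearns \cite{CAK} enforce a script by threats, and rewards at the end of a finite game are classical \cite{BK}. Our Lemma~\ref{lem:implement} combines these ideas. What is new here is the analysis of when the resulting optimum can equal the static benchmarks.

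\subsubsection{Other Related Work}

Randomized menus come from the revelation principle \cite{Myerson,GHWX}. Positive learning results for impatient followers appear in \cite{HLNW,Zuo}. Bulinski, White and Nguyen \cite{BWN} prove a different generic dichotomy, on the stability of one-round commitments against a known follower. Our Lemma~\ref{lem:independent} was inspired by Whiteley's work on incidences between points and hyperplanes with generic normals \cite{Whiteley}. Some of our constraints are not generic, and we give a direct proof.

\section{Preliminaries and Problem Setup}

\subsection{Dynamic Bayesian Stackelberg Games}

The leader (she) has $m\ge2$ actions, called rows, and the follower (he) has $n\ge2$ actions, called columns. Her payoff matrix is $R\in[0,1]^{m\times n}$, with largest entry $\bar R$. His type $\theta$ is drawn once from a prior $\mu$ on a set $\Theta$ of size $K\ge2$, and his matrix is $C^\theta\in\mathbb R^{m\times n}$. All priors have full support. For $x\in\Delta^m$ write $U(x,j)=x\cdot R_{\cdot j}$ and $V^\theta(x,j)=x\cdot C^\theta_{\cdot j}$. The value of her best one-round commitment is $U^\BSE$.

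A \emph{policy} maps each history of follower actions to a strategy in $\Delta^m$. The follower sees the policy and chooses $T$ actions to maximize his total payoff, breaking ties in the leader's favor. Her optimal expected total payoff is $U_T^\DSE$.

A policy is \emph{adaptive} if two types, when best responding, face different sequences of leader strategies. As in \cite{ADHX}, it \emph{learns effectively} if it is adaptive and earns more than $TU^\BSE$. Let $U_T^\NA\ge TU^\BSE$ be the supremum of the payoffs of non-adaptive policies. These may still use threats, so a gain over $U_T^\NA$ requires learning as well as commitment. A \emph{no-learning game} is one with $U_T^\DSE=TU^\BSE$ for every $T$.

\subsection{Outcomes and Randomized Menus}

An \emph{outcome} $\phi$ is a probability distribution on the cells $[m]\times[n]$. Its \emph{marginal} is $\phi\one\in\Delta^m$. We write $E_{ij}$ for the point mass on $(i,j)$, and $x\otimes j$ for the outcome with marginal $x$ supported on column $j$. An outcome $\phi$ is \emph{efficient} for a follower matrix $C$ if no outcome $\psi$ has $\ip R\psi>\ip R\phi$ and $\ip C\psi\ge\ip C\phi$.

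A \emph{profile} $\Phi=(\phi^\theta)_{\theta\in\Theta}$ assigns an outcome to each type. Put
\[
r_\theta=\ip R{\phi^\theta},\qquad v_\theta=\ip{C^\theta}{\phi^\theta},\qquad W(\Phi)=\sum_\theta\mu(\theta)r_\theta .
\]
The profile is \emph{incentive compatible} (IC) if $v_\theta\ge\ip{C^\theta}{\phi^{\tau}}$ for all $\theta,\tau$.

In a randomized menu, a follower who reports $\tau$ is shown strategy $x_{\tau,j}$ with probability $p_{\tau,j}$ and is asked to play $j$. Setting $\phi^\tau_{\cdot j}=p_{\tau,j}x_{\tau,j}$, we identify \emph{menus} with the profiles satisfying
\begin{equation}\label{eq:menu}
v_\theta\ \ge\ \sum_{j}\max_{k}\ \phi^{\tau}_{\cdot j}\cdot C^\theta_{\cdot k}\qquad\text{for all }\theta,\tau\in\Theta .
\end{equation}
The largest value of a menu is $U^\RME\ge U^\BSE$. Every menu is IC and satisfies
\begin{equation}\label{eq:marginal}
v_\theta\ge V^\theta(\phi^\tau\one,k)\qquad\text{for all }\theta,\tau,k.
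\end{equation}

\subsection{Random and Generic Games}

In a \emph{random game}, $R$ is fixed and the $C^\theta$ are independent with a common density $f$. Asymptotic statements refer to $K\to\infty$ with $R$ and $f$ fixed.

\begin{definition}[Rich Density]
The density $f$ is \emph{rich} if the support of its distribution contains a neighborhood of a constant matrix.
\end{definition}

Independent uniform entries on $[0,1]$ and independent Gaussian entries give rich densities. A \emph{rescaling} of a follower matrix multiplies it by a positive number and adds a constant to all entries. This does not change his preferences. A rich density gives positive probability to every nonempty open set that is closed under rescaling, because such a set has points arbitrarily close to any constant matrix.

A game is \emph{generic} if its $Kmn$ follower payoffs are algebraically independent over the field $\Q(R)$ generated by the entries of $R$. This field is countable, so almost every game is generic. We use the following consequence repeatedly.
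\begin{itemize}
\item[(G)] Take $a$ linearly independent vectors in $\Q(R)^s$, and $b$ vectors in $\mathbb R^s$ whose coordinates are $bs$ different follower payoffs. If $a+b\le s$, then all $a+b$ vectors are linearly independent.
\end{itemize}
Indeed, some maximal minor is a nonzero polynomial in the follower payoffs.

\section{Learning Is Effective with Overwhelming Probability}\label{sec:learning}

Two examples explain our hypotheses. The first shows that a dominant action does not prevent learning, contrary to a remark in \cite{ADHX}.

\begin{example}[A Dominant Action]
Take two equally likely types and, without normalizing $R$,
\[
R=\begin{pmatrix}4&1\\3&0\end{pmatrix},\qquad
C^1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
C^2=\begin{pmatrix}0&1\\2&3\end{pmatrix}.
\]
Row 1 is strictly dominant and each type has a dominant column, so $U^\BSE=U^\RME=2.5$. Over three rounds, let the leader play row 2 after the history $(2,1)$ and row 1 otherwise. Type 1 responds with $(1,1,1)$ and type 2 with $(2,1,2)$. The policy is adaptive and earns $(12+5)/2=8.5>7.5$.
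\end{example}

Assumption~2 of \cite{ADHX} asks that each column $j$ have a partner $j'$ such that the law of $C_{\cdot j}-C_{\cdot j'}$ is symmetric and gives no mass to proper linear subspaces. This alone does not make learning effective.

\begin{example}[Pairwise Symmetry Is Not Enough]\label{ex:assumption}
Let $R$ have rows $(1,1,0,0)$ and $(0,0,1,1)$. Draw the follower's payoffs independently, uniformly from $[1/2,1]$ in the first two columns and from $[0,1/2]$ in the last two. The assumption holds and neither row is dominant. Yet row 1 earns $\bar R$ against every type, so this is almost surely a no-learning game.
\end{example}

The proof in \cite{ADHX} also uses that all columns are equally likely to be best responses. This holds for exchangeable columns, which we treat in Corollary~\ref{cor:exchangeable}.

\subsection{Sufficient Conditions for Improving on a Profile}

We first reduce the comparison of policies to a comparison of profiles. The proofs for Section~\ref{sec:learning} are in Appendix~\ref{app:learning}.

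\begin{definition}[Enforceable and Improvable Profiles]
A profile is \emph{enforceable} if it is IC and has a \emph{threat}. A threat is a policy, defined on histories of all lengths, against which each type $\theta$ earns at most $Nv_\theta+B$ in the first $N$ rounds, for all $N$ and some constant $B\ge0$. A profile is \emph{improvable} if some enforceable profile has strictly larger value.
\end{definition}

By \eqref{eq:marginal}, every menu is enforceable, since repeating any of its marginals is a threat.

\begin{lemma}\label{lem:implement}
In a generic game, for each enforceable $\Phi$ there is a constant $L$ such that, for all large $T$, some adaptive policy earns at least $TW(\Phi)-L$. Conversely, the time-averaged outcomes of the types' best responses to any policy form an enforceable profile.
\end{lemma}

There are two basic ways to improve a profile. The first adds an option.

\begin{lemma}\label{lem:add}
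Let $\Phi$ be an enforceable profile in a generic game.
\begin{enumerate}
\item[(a)] Suppose an outcome $\psi$ and a type $\theta$ satisfy $\ip{C^\theta}\psi\ge v_\theta$ and $\ip R\psi>r_\theta$. If no type $\tau$ with $r_\tau>\ip R\psi$ strictly prefers $\psi$ to $\phi^\tau$, then $\Phi$ is improvable.
\item[(b)] Suppose $\Phi$ gives each type the cell of his best response to a fixed row $i$. If this cell is not efficient for some type, then $\Phi$ is improvable.
\end{enumerate}
\end{lemma}

The second exploits communication itself. If a menu plays different average strategies against two types, then a strategy near their midpoint is strictly worse than the menu for \emph{every} type. The leader can use this slack to move all outcomes toward her favorite cell.

\begin{lemma}\label{lem:marginals}
In a generic game, a menu with two different marginals and value less than $\bar R$ is improvable.
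\end{lemma}

\subsection{Exponential Bounds for Random Games}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Let $f$ be rich. If all entries in some row of $R$ equal $\bar R$, then every game is a no-learning game. Otherwise there are $p,p_0\in(0,1)$, depending only on $R$ and $f$, with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-mn(1-p)^K$, for every prior there is $\gamma>0$ such that
\[
U_T^\DSE\ \ge\ \max\{TU^\RME,\ U_T^\NA\}+\gamma T\qquad\text{for all large }T.
\]
In particular, every optimal policy learns effectively at these horizons.
\item[(b)] With probability at least $p_0^K$, the game is a no-learning game for every prior.
\end{enumerate}
\end{theorem}

The proof looks for just $mn$ special types. For each cell $(i,j)$, it needs a type who cares mainly that the leader plays row $i$ and for whom column $j$ is dominant. Once these are present, the conclusion holds whatever the other types and the prior may be. The gain $\gamma$ and the required horizon depend on the realized game, as the horizon does in \cite{ADHX}.

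\section{Learning Versus Communication in Almost Every Game}\label{sec:structure}

The constant $p$ above may be very small. To find the true rate, we ask what a game must look like when learning fails to beat communication. The proofs for this section are in Appendix~\ref{app:structure}.

\begin{theorem}\label{thm:dichotomy}
Fix a prior and a matrix $R$ with pairwise distinct entries. For Lebesgue-almost every $(C^\theta)_{\theta\in\Theta}$, exactly one of the following holds.
\begin{enumerate}
\item[(A)] There is $\gamma>0$ such that, for all large $T$, an adaptive policy earns at least $T(U^\RME+\gamma)$.
\item[(B)] The game is a no-learning game, and $U^\RME=U^\BSE$.
\end{enumerate}
In case (B), the game has one of the following forms.
\begin{enumerate}
\item[(i)] Some row $i$ contains, for each $\theta$, a pure Nash equilibrium of $(R,C^\theta)$ that is efficient for $C^\theta$.
\item[(ii)] Some type has exactly two best responses $j,k$ to a strategy $x$ supported on exactly two rows, with $U(x,j)>U(x,k)$. Every other type has a unique best response to $x$, which is $j$ or $k$. If it is $j$, then $x\otimes j$ is efficient for him.
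\end{enumerate}
\end{theorem}

Form (ii) resembles pricing. The leader tunes one parameter until a marginal type is indifferent, and all types choose between the same two responses. The theorem also shows that, almost surely, whenever communication strictly helps the leader, learning helps her strictly more.

The main difficulty is a menu whose outcomes share a marginal but reveal information about the leader's action. Lemma~\ref{lem:marginals} does not apply to it, and many incentive constraints may bind. Such a menu is unaffected by adding a constant to one row of a follower's matrix. We show that dynamic optimality would impose a nontrivial equation on these constants.

\subsection{The Rate of Failure}

Let $P_K(\mu)$ be the probability that the random game with prior $\mu$ is a no-learning game. When $R$ has distinct entries, this is also the probability that (A) fails. For one matrix $C$ drawn from $f$, define
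\begin{align*}
q_i&=\Pr[\text{row $i$ contains an efficient pure Nash equilibrium of }(R,C)],\qquad q=\max_iq_i,\\
\rho&=\sup_{x,\ j\ne k}\Pr[\text{the best response to $x$ is $k$, or it is $j$ and $x\otimes j$ is efficient}].
\end{align*}
The supremum is over strategies $x$ supported on exactly two rows.

\begin{theorem}\label{thm:rate}
Let $R$ have distinct entries. For every density $f$ and every prior,
\[
P_K(\mu)\le\sum_{i=1}^m q_i^K+\binom m2(n-1)K\rho^{K-1}.
\]
If $f$ is rich, there is $c>0$ with $\sup_\mu P_K(\mu)\ge cq^K$ for all $K\ge n$. Hence $\sup_\mu P_K(\mu)=\Theta(q^K)$ whenever $f$ is rich and $q>\rho$.
\end{theorem}

The columns are \emph{exchangeable} if permuting them preserves the law of $C$. This includes independent and identically distributed columns, the leading example in \cite{ADHX}.

\begin{corollary}\label{cor:exchangeable}
Let $R$ have distinct entries, and let $b$ be the largest number of column maxima of $R$ that lie in one row. For every density with exchangeable columns and every prior,
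\[
P_K(\mu)\le\Big(\frac bn\Big)^{K-1}+\binom m2(n-1)K\Big(\frac2n\Big)^{K-1}.
\]
If no row is dominant and $n\ge3$, then $P_K(\mu)=O(K(1-1/n)^K)$. If $f$ is also rich, no smaller base is valid for all such $R$ and all priors. If no row is dominant, $n=2$, and the entries of $C$ are independent and identically distributed, then $P_K(\mu)=O(K(7/8)^K)$.
\end{corollary}

\section{Conclusion}

Under a rich density, the No Learning Theorem holds with exponentially small probability unless the leader can guarantee her best payoff. Outside an event of that size, neither communication nor non-adaptive commitment can replace learning.

Several questions remain. Forms (i) and (ii) are necessary conditions for failure, and we do not claim that they are sufficient. Theorem~\ref{thm:rate} leaves the exact base open when $q<\rho$. For exchangeable densities that are not rich, we have no general exponential bound when $n=2$ or when $R$ has repeated entries. It would also be useful to bound the gain $\gamma$ and the required horizon in terms of $K$.

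\appendix

\section{Omitted Proofs for Section~\ref{sec:learning}}\label{app:learning}

\subsection{Implementing and Improving Profiles}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
By genericity, each $C^\theta$ has distinct entries and is not a rescaling of another type's matrix. Rescale all follower payoffs into $[0,1]$, and let $c_\theta$ be the largest entry of $C^\theta$.

\emph{Scheduling an outcome.} Given $\phi$, choose in round $t$ a cell maximizing $t\phi_{ij}$ minus the number of its earlier uses. These quantities sum to 1, so the largest is positive. By induction, after each round $t$ the differences between $t\phi_{ij}$ and the numbers of uses all exceed $-1$. They sum to zero, so their $\ell_1$ norm is at most $2mn$. Hence in any $s$ consecutive rounds, the total payoff under any matrix $A$ with entries in $[0,1]$ is within $H=4mn$ of $s\ip A\phi$.

\emph{Separating the types.} We use the spherical scoring rule. Let $\hat C^\theta$ be $C^\theta$ minus its mean entry, normalized to Euclidean norm 1. Define an outcome by $\xi^\theta_{ij}=(1+\hat C^\theta_{ij})/(mn)$. Let $\bar u\in\Delta^m$ be uniform. There is $\delta>0$ such that
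\[
\ip{C^\theta}{\xi^\theta-\xi^\tau}\ge\delta\quad(\tau\ne\theta),\qquad
\max_jV^\theta(\bar u,j)\le c_\theta-\delta .
\]
The first inequality follows from Cauchy--Schwarz, and the second from distinct entries.

\emph{The policy.} The script for $\theta$ prescribes both players' moves in four phases.
\begin{enumerate}
\item For $\lceil\log_nK\rceil$ rounds, the leader plays $\bar u$ and the follower spells out a code for $\theta$. In one more round, he plays column 1 and she plays a strategy that differs from script to script. Let $\ell$ be the length of this phase.
\item For $N=T-\ell-L_1-L_2$ rounds, they follow the schedule of $\phi^\theta$.
\item For $L_1$ rounds, they follow the schedule of $\xi^\theta$.
\item For $L_2$ rounds, they play the cell where $C^\theta$ equals $c_\theta$.
\end{enumerate}
Once the history agrees with no script, the leader runs the threat afresh in the remaining rounds of phase 2, and plays $\bar u$ in all other remaining rounds.

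Write $s_\theta=\ip{C^\theta}{\xi^\theta}\ge0$. His own script gives type $\theta$ at least
\[
Nv_\theta+L_1s_\theta+L_2c_\theta-2H.
\]
By IC, following another script through phase 3 gives him at most
\[
\ell+Nv_\theta+L_1(s_\theta-\delta)+L_2c_\theta+2H.
\]
Leaving all scripts during phases 1--3 gives him at most
\[
\ell+(Nv_\theta+H+1+B)+L_1+L_2(c_\theta-\delta).
\]
Here the first bracket bounds phase 2, which consists of a scripted part, at most one round of deviation, and the threat. Choose $L_1\delta>\ell+4H$, and then $L_2\delta>\ell+3H+1+B+L_1$. Both alternatives are now strictly worse than his own script, and so is a first deviation in phase 4. Each type therefore follows his script. The policy is adaptive and earns at least $NW(\Phi)-H$, so we may take $L=\ell+L_1+L_2+H$.

For the converse, the averaged outcomes are IC because each type can copy another's actions. Restarting the policy every $T$ rounds is a threat with $B=T$.
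\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
For (a), give $\psi$ to $\theta$ and to every type who strictly prefers it. Each type now holds his best outcome among $\psi$ and the old outcomes, so the profile is IC. No follower payoff falls, so the old threat still works. No $r_\tau$ falls, and $r_\theta$ rises.

For (b), let $\psi$ show that $E_{ij}$ is not efficient for a type who receives it. Apply (a) to $(1-\epsilon)E_{ij}+\epsilon\psi$. Best responses to row $i$ are unique, so for small $\epsilon>0$ this outcome can attract only types who currently receive $E_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginals}]
Let $x\ne x'$ be marginals of the menu, let $\bar x$ be their midpoint, and let $S$ be its support. By \eqref{eq:marginal}, $V^\theta(\bar x,j)\le v_\theta$ for all $\theta,j$. Let $I$ be the set of pairs $(\theta,j)$ with equality.

For these pairs, equality also holds at $x$ and at $x'$. Thus $\one$ and the restricted columns $C^\theta_{S,j}$, for $(\theta,j)\in I$, are all orthogonal to the nonzero vector $x-x'\in\mathbb R^S$. By (G), $|I|+1<|S|$, and these vectors are linearly independent. Hence some $d\in\mathbb R^S$ satisfies $d\cdot\one=0$ and $d\cdot C^\theta_{S,j}=-1$ for all $(\theta,j)\in I$. For small $\eta>0$, the vector $z=\bar x+\eta d$ is a strategy with
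\[
V^\theta(z,j)<v_\theta\qquad\text{for all }\theta,j.
\]
Let $E^*$ be the point mass on a cell of value $\bar R$. The profile $((1-\epsilon)\phi^\theta+\epsilon E^*)_\theta$ is IC and has larger value. For small $\epsilon>0$, repeating $z$ is a threat for it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If a row is identically $\bar R$, repeating it is optimal. Otherwise
\[
\kappa=\bar R-\max_x\min_jU(x,j)\in(0,1].
\]
Fix a cell $(i^*,j^*)$ of value $\bar R$. By richness, $j^*$ is the unique best response to row $i^*$ with some probability $p_0\in(0,1)$. If this holds for all types, repeating row $i^*$ earns $\bar R$ per round. This proves (b).

For (a), put $\eta=\kappa/(4m)$. Call a matrix an \emph{$(i,j)$-witness} if column $j$ is strictly dominant and, after rescaling, its entries differ by less than $\eta$ from 1 in row $i$ and from 0 in the other rows. The $(i,j)$-witnesses form a nonempty open set closed under rescaling. Let $p>0$ be the smallest probability of these $mn$ sets. With probability at least $1-mn(1-p)^K$, the game is generic and has an $(i,j)$-witness $\theta_{ij}$ for every cell. Assume this and fix any prior. We state the payoffs of witnesses in rescaled form.

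Let $\mathcal N$ be the set of IC profiles whose outcomes have a common marginal and for which there are $z_1,\dots,z_n\in\Delta^m$ with
\[
V^\theta(z_j,j)\le v_\theta\qquad\text{for all }\theta,j.
\]
This set is compact. By \eqref{eq:marginal}, it contains every menu with a common marginal. It also contains the averaged outcomes of every non-adaptive policy: take $z_j$ to be the leader's average strategy when the follower always plays $j$. Hence $U^\NA_T\le T\max_{\mathcal N}W$.

\medskip\noindent\textbf{Step 1: If $\Phi\in\mathcal N$ has marginal $x$, then $\theta_{ij}$ receives $x\otimes j$.}
Fix $j$, and let $M$ be the $m\times m$ matrix whose $i$th column is $C^{\theta_{ij}}_{\cdot j}$. It is within $m\eta\le1/4$ of the identity in the $\ell_\infty$ operator norm. So $\lambda=M^{-1}\one$ satisfies $\|\lambda-\one\|_\infty\le1/3$ and is positive. Since column $j$ is dominant for these witnesses,
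\[
1=\sum_i\lambda_iV^{\theta_{ij}}(z_j,j)\le\sum_i\lambda_iv_{\theta_{ij}}\le\sum_i\lambda_iV^{\theta_{ij}}(x,j)=1.
\]
Equality holds term by term, and strict dominance gives the claim. By IC, repeating $x$ is then a threat, so $\Phi$ is enforceable.

\medskip\noindent\textbf{Step 2: Every $\Phi\in\mathcal N$ is improvable.}
Choose $j$ with $U(x,j)\le\bar R-\kappa$.

Suppose first that $x$ is a pure row $i$. By Step 1 and IC, each type receives the cell of his best response to $i$. Take $i'\ne i$ and put
\[
\psi=(1-\kappa/2)E_{i^*j^*}+(\kappa/2)E_{i'j}.
\]
The witness $\theta_{i'j}$ receives $E_{ij}$, which is worth at most $\eta$ to him, while $\psi$ is worth at least $\kappa/2-\eta\ge\eta$. Also $\ip R\psi\ge\bar R-\kappa/2>R_{ij}$. So Lemma~\ref{lem:add}(b) applies.

Suppose next that $x$ is not pure. If $U(x,j^*)<\bar R$, apply Lemma~\ref{lem:add}(a) to $E_{i^*j^*}$ and the witness $\theta_{i^*j^*}$, for whom this is the best cell of column $j^*$. If $U(x,j^*)=\bar R$, choose $i$ with $0<x_i\le1/2$. Then $R_{ij^*}=\bar R$. The witness $\theta_{ij}$ values his outcome $x\otimes j$ at no more than $1/2+\eta$, and values $E_{ij^*}$ at no less than $1-\eta$. So Lemma~\ref{lem:add}(a) applies again.

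\medskip\noindent\textbf{Step 3: An optimal menu is improvable.}
If it has a common marginal, use Step 2. Otherwise, by Lemma~\ref{lem:marginals}, it suffices to show that its value is less than $\bar R$. Suppose its value is $\bar R$. Take any marginal $x$ of the menu, a row $i$ with $x_i\ge1/m$, and a column $j$ with $R_{ij}<\bar R$. By \eqref{eq:menu}, the outcome of $\theta_{ij}$ is supported on his dominant column $j$. It must avoid the cell $(i,j)$, so $v_{\theta_{ij}}\le\eta$. But \eqref{eq:marginal} gives $v_{\theta_{ij}}\ge1/m-\eta>\eta$, a contradiction.

\medskip
By Steps 2 and 3, some enforceable profile has value strictly greater than both $\max_{\mathcal N}W$ and $U^\RME$. Lemma~\ref{lem:implement} proves (a), with $\gamma$ equal to half the smaller excess.\qed

\section{Omitted Proofs for Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

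We need a threat that lets the leader perturb her strategy separately for each column.

\begin{lemma}\label{lem:reactive}
Fix $x\in\Delta^m$, and let $J_\theta$ be the set of best responses of $\theta$ to $x$. If $z_1,\dots,z_n\in\Delta^m$ are close enough to $x$, then an IC profile is enforceable whenever
\[
v_\theta\ge w_\theta:=\max_{j,k\in J_\theta}V^\theta(z_j,k)\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound on each type's loss from any suboptimal response to $x$. Suppose $|V^\theta(z_j,k)-V^\theta(x,k)|\le\delta/4$ for all $\theta,j,k$. The threat plays $z_1$ first, and then plays $z_j$ whenever the follower's previous action was $j$.

Every round pays $\theta$ at most $w_\theta+\delta/2$. A round in which he plays outside $J_\theta$ pays at most $w_\theta-\delta/2$. A round can pay more than $w_\theta$ only if it is the first round or follows an action outside $J_\theta$. So $N$ rounds pay at most $Nw_\theta+\delta/2$.
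\end{proof}

Assume that the follower payoffs are algebraically independent over $\Q(R,\mu)$, which holds almost everywhere. Cases (A) and (B) exclude each other. If some enforceable profile has value above $U^\RME$, Lemma~\ref{lem:implement} gives (A). We therefore assume that \emph{optimal menus are not improvable}.

We will show that some optimal menu is the outcome of a static strategy and that (i) or (ii) holds. Then $U^\RME=U^\BSE$, and the converse part of Lemma~\ref{lem:implement} gives $U_T^\DSE\le TU^\BSE$ for all $T$, which is (B).

Every optimal menu has a common marginal. If its value is below $\bar R$, this is Lemma~\ref{lem:marginals}. Otherwise all types receive the unique cell of value $\bar R$. Write
\[
C^\theta_{ij}=a^\theta_i+D^\theta_{ij},\qquad a^\theta_i=C^\theta_{i1}.
\]
The numbers $a^\theta_i$, together with the $D^\theta_{ij}$ for $j\ge2$, are algebraically independent over $\Q(R,\mu)$. For a profile with common marginal $x$, the term $a^\theta\cdot x$ cancels from \eqref{eq:menu}. So the menus with a common marginal form a polytope $\mathcal P$ defined over $\Q(D)$. Fix an optimal menu $\Phi$ that is a vertex of $\mathcal P$. Its entries lie in $\Q(D)$. Let $x$ be its marginal and let $S$ be the support of $x$.

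\medskip\noindent\textbf{Step 1: Large supports require indifferent types.}
We claim that if $\phi^\theta$ uses $s\ge3$ cells, then at least $s-2$ types $\tau$ satisfy $r_\tau>r_\theta$ and $\ip{C^\tau}{\phi^\theta}=v_\tau$.

Suppose there are at most $s-3$ of them. Restrict $\one$, $R$, $C^\theta$ and their matrices to the support of $\phi^\theta$. By (G), these vectors are linearly independent. So some $d$ on that support has $\ip Rd=1$ and is orthogonal to all the others. For small $\epsilon>0$, Lemma~\ref{lem:add}(a) applies to $\phi^\theta+\epsilon d$, a contradiction.

Applying the claim to a type with largest $r_\theta$ gives $|S|\le2$.

\medskip\noindent\textbf{Step 2: Static menus.}
Suppose each type receives $x\otimes j_\theta$ for a best response $j_\theta$ to $x$. Let $l$ be a column that some type receives, and suppose no type with several best responses has $l$ among them. We claim that $x$ maximizes $U(\cdot,l)$.

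If not, take $z_l$ close to $x$ with $U(z_l,l)>U(x,l)$, and put $z_j=x$ for $j\ne l$. The profile $(z_{j_\theta}\otimes j_\theta)_\theta$ is IC, because strict comparisons survive and no tie among best responses involves $l$. It is enforceable by Lemma~\ref{lem:reactive} and has larger value, a contradiction.

If $S=\{i\}$, then by \eqref{eq:marginal} every type receives the cell of his unique best response to $i$. By the claim this cell is a Nash equilibrium, and by Lemma~\ref{lem:add}(b) it is efficient. This is form (i). From now on $|S|=2$.

\medskip\noindent\textbf{Step 3: A marginal type.}
Define the set of \emph{options}, and each type's best options, by
\[
\G=\{\phi^\theta:\theta\in\Theta\}\cup\{x\otimes j:j\in[n]\},\qquad
\G_\theta=\{g\in\G:\ip{C^\theta}g=v_\theta\}.
\]
Equal outcomes count as one option. Options outside $\G_\theta$ are strictly worse for $\theta$.

Suppose some $\G_\tau$ contains $x\otimes j$ and $x\otimes k$ with $j\ne k$. For every $\theta$,
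\[
v_\tau\ge\sum_l\max_{l'}\phi^\theta_{\cdot l}\cdot C^\tau_{\cdot l'}\ge\sum_l\phi^\theta_{\cdot l}\cdot C^\tau_{\cdot j}=v_\tau,
\]
and the same holds with $k$ in place of $j$. So both $j$ and $k$ attain every maximum in this sum. Every column of $\phi^\theta$ is therefore orthogonal to the nonzero vector $C^\tau_{S,j}-C^\tau_{S,k}\in\mathbb R^2$, and hence is a multiple of $x$. By \eqref{eq:marginal}, $\phi^\theta$ is a mixture of outcomes $x\otimes l$ with $l$ a best response of $\theta$ to $x$.

By genericity, $C^\tau_{S,j}-C^\tau_{S,k}$ is not parallel to the difference on $S$ of any other pair of columns of a follower matrix, or of any pair of columns of $R$. So $\tau$ has exactly two best responses, every other type has one, and we may assume $U(x,j)>U(x,k)$. By optimality $\tau$ receives $x\otimes j$, so $\Phi$ is static.

Since $R$ has distinct entries, $x$ maximizes no $U(\cdot,l)$. Step 2 then shows that all best responses lie in $\{j,k\}$. Thus $U(x,j)$ is the largest $r_\theta$, and Lemma~\ref{lem:add}(a) shows that $x\otimes j$ is efficient for each type who receives it. This is form (ii).

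\medskip\noindent\textbf{Step 4: No other case occurs.}
Suppose each $\G_\theta$ contains at most one option of the form $x\otimes j$. Let $\T$ be the space of tuples $h=(h_g)_{g\in\G}$ in which each matrix $h_g$ vanishes outside the support of $g$ and has entries summing to zero. Let $\T_0$ be the subspace on which $h_g\one$ is the same for all $g$. Both spaces have rational bases. Call $(\theta,g)$ a \emph{tie} if $g\in\G_\theta\setminus\{\phi^\theta\}$, and define
\[
\ell_{\theta g}(h)=\ip{C^\theta}{h_{\phi^\theta}-h_g},\qquad
u(h)=\sum_\theta\mu(\theta)\ip R{h_{\phi^\theta}}.
\]

Suppose $h\in\T$ has $\ell_{\theta g}(h)=0$ for every tie. Replace each option $g$ by $g+\epsilon h_g$, with $\epsilon$ small and of either sign. Each type's set of best options is preserved, so the new profile is IC. The option $x\otimes j$ becomes $z_j\otimes j$ with $z_j$ close to $x$.

We check the condition of Lemma~\ref{lem:reactive}. If $v_\theta>\max_jV^\theta(x,j)$, it holds by continuity. Otherwise $J_\theta$ is a singleton $\{j\}$ and $x\otimes j\in\G_\theta$, so the new payoff of $\theta$ equals $V^\theta(z_j,j)$. The new profile is thus enforceable. Since $\Phi$ is not improvable, $u(h)=0$. By linear algebra, there are real numbers $\alpha_{\theta g}$ with
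\begin{equation}\label{eq:multipliers}
u=\sum_{\text{ties }(\theta,g)}\alpha_{\theta g}\,\ell_{\theta g}\qquad\text{on }\T.
\end{equation}
The key fact, proved in the next subsection, is the following.

\begin{lemma}\label{lem:independent}
The functionals $\ell_{\theta g}$, indexed by the ties, are linearly independent on $\T_0$.
\end{lemma}

On $\T_0$ we may replace $C^\theta$ by $D^\theta$ in $\ell_{\theta g}$. So restricting \eqref{eq:multipliers} to $\T_0$ gives a linear system for $\alpha$ over the field $F=\Q(R,\mu,D)$. By Lemma~\ref{lem:independent} its solution is unique, so every $\alpha_{\theta g}$ lies in $F$. For any rational $h\in\T$, equation \eqref{eq:multipliers} now gives
\[
\sum_\theta a^\theta\cdot\Big(\sum_{g}\alpha_{\theta g}\,(h_{\phi^\theta}-h_g)\one\Big)\in F.
\]
The $a^\theta_i$ are algebraically independent over $F$, so each vector in parentheses is zero.

Given a tie $(\theta,g)$, choose $h$ to be nonzero only at $g$, where it moves one unit of mass from one row of $S$ to the other. This yields $\alpha_{\theta g}=0$. Hence $u$ vanishes on $\T$. But moving mass between two cells of a single option $\phi^\theta$ gives $u(h)\ne0$, because $R$ has distinct entries. This contradiction completes the proof.\qed

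\subsection{Proof of Lemma~\ref{lem:independent}}

Number the types so that $r_1\ge\dots\ge r_K$, and put $F_\theta=\Q(x,C^1,\dots,C^{\theta-1})$. We first prove the following by induction on $\theta$.
\begin{itemize}
\item[($*$)] If an option uses $s$ cells and lies in $\G_\tau$ for at least $s-2$ types $\tau<\theta$, then its entries lie in $F_\theta$. Moreover $v_\theta\in F_{\theta+1}$.
\end{itemize}
The $s$ entries of such an option $g$ satisfy two marginal equations and $s-2$ equations $\ip{C^\tau}g=v_\tau$. This system is nonsingular by (G), and it is defined over $F_\theta$ by the induction hypothesis. This proves the first statement. By Step 1, that statement applies to $\phi^\theta$, which proves the second.

Suppose the functionals are dependent on $\T_0$. Collecting terms gives real numbers $\omega_{\theta g}$, not all zero and vanishing unless $g\in\G_\theta$, such that
\begin{equation}\label{eq:stress}
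\sum_g\omega_{\theta g}=0\quad\text{for all }\theta,\qquad
\sum_{\theta,g}\omega_{\theta g}\ip{C^\theta}{h_g}=0\quad\text{for all }h\in\T_0.
\end{equation}
By the first identity, the second also holds with $D^\theta$ in place of $C^\theta$.

\medskip\noindent\textbf{The coefficients give affine dependencies.}
We claim that
\begin{equation}\label{eq:affine}
\sum_g\omega_{\theta g}\,g=0\qquad\text{for every }\theta.
\end{equation}
All options have entries in $\Q(D)$, which is a field of rational functions in independent variables. Fix $\theta$, $i$ and $j\ge2$, and let $\partial$ be the formal derivative with respect to $D^\theta_{ij}$. The tuple $(\partial g)_g$ lies in $\T_0$, because zero entries have zero derivative, the entries of $g$ sum to 1, and $(\partial g)\one=\partial x$.

For each type $\tau$, the quantity $\ip{D^\tau}g$ is the same for all $g\in\G_\tau$, and hence so is its derivative. By \eqref{eq:stress},
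\[
0=\sum_{\tau,g}\omega_{\tau g}\,\partial\ip{D^\tau}g
=\sum_{\tau,g}\omega_{\tau g}\ip{D^\tau}{\partial g}+\sum_g\omega_{\theta g}\,g_{ij}
=\sum_g\omega_{\theta g}\,g_{ij}.
\]
This is \eqref{eq:affine} in columns $2,\dots,n$. Column 1 follows from the common marginal and $\sum_g\omega_{\theta g}=0$.

\medskip\noindent\textbf{The last dependency is collinear.}
Let $\theta$ be the last type with a nonzero coefficient, and put $\mathcal H=\{g:\omega_{\theta g}\ne0\}$. By \eqref{eq:stress} and \eqref{eq:affine}, these distinct options are affinely dependent, so $|\mathcal H|\ge3$.

Let $g\in\mathcal H$ use $s$ cells. Apply \eqref{eq:stress} to the tuples that vanish except at $g$ and have $h_g\one=0$. On the support of $g$, the matrix $\sum_\tau\omega_{\tau g}C^\tau$ must then lie in the span of the two row indicators. By (G), at least $s-1$ types have $\omega_{\tau g}\ne0$. At least $s-2$ of them precede $\theta$, so $g$ has entries in $F_\theta$ by ($*$).

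If $\mathcal H$ were not contained in a line, the equations $\ip{C^\theta}{g-g'}=0$ for $g,g'\in\mathcal H$ would include two independent linear equations on $C^\theta$ over $F_\theta$. Since $x$ has one free coordinate, $F_{\theta+1}$ would have transcendence degree over $\Q$ at most
\[
1+(\theta-1)mn+(mn-2)<\theta mn.
\]
This is impossible, as $F_{\theta+1}$ contains $\theta mn$ algebraically independent follower payoffs.

\medskip\noindent\textbf{Three options cannot be collinear.}
We have shown that some option $g$ lies strictly between two others, $g'$ and $g''$. It is not of the form $x\otimes j$, since that is the only outcome with marginal $x$ supported on column $j$. So $g=\phi^\tau$ for some type $\tau$. As $g$ is a best option for $\tau$, so are $g'$ and $g''$.

Giving $\tau$ either $g'$ or $g''$ leaves every follower payoff unchanged. Every option satisfies \eqref{eq:menu} when put in the role of $\phi^\tau$, where for $x\otimes j$ this follows from \eqref{eq:marginal}. Both modified profiles therefore belong to $\mathcal P$, and $\Phi$ lies strictly between them. This contradicts the choice of $\Phi$ as a vertex.\qed

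\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:exchangeable}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} By independence, form (i) has probability at most $\sum_iq_i^K$. For form (ii), choose the indifferent type in $K$ ways and condition on his matrix. On each edge of $\Delta^m$, his optimal payoff is almost surely the upper envelope of $n$ distinct lines, which has at most $n-1$ breakpoints. So there are at most $\binom m2(n-1)$ candidates for $(x,j,k)$. For each candidate, the other $K-1$ types all meet the condition with probability at most $\rho^{K-1}$.

\emph{Lower bound.} Let $f$ be rich and choose $i$ with $q_i=q$. We have $q>0$, because the leader's best cell is an efficient equilibrium whenever its column is a best response to its row. So the set $J$ of columns whose maximum in $R$ lies in row $i$ is nonempty. For $j\in J$, call $C$ a \emph{$j$-anchor} if, after rescaling,
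\[
C_{ij}=0,\qquad 0<C_{i'j}<R_{ij}-R_{i'j}\ \ (i'\ne i),\qquad C_{i'k}<-1\ \ (k\ne j,\ i'\in[m]).
\]
These matrices form a nonempty open set closed under rescaling. Consider the event that the first $|J|$ types are anchors, one for each $j\in J$ in a fixed order, and every other type has an efficient pure Nash equilibrium in row $i$. Its probability is at least $cq^K$, with $c>0$ independent of $K$.

Let $\mu_\epsilon$ be proportional to 1 on the first $|J|$ types and to $\epsilon$ on the rest. On this event, consider any horizon and any policy, with averaged outcomes $\phi^\theta$. Let $\tau$ be the $j$-anchor, in rescaled form, and put $d_j=\|\phi^\tau-E_{ij}\|_1$. He can secure 0 by always playing $j$, and $R+C^\tau$ has its unique maximum at $(i,j)$. So for some $\beta>0$ depending only on the matrices,
\[
r_\tau\le\ip{R+C^\tau}{\phi^\tau}\le R_{ij}-\beta d_j.
\]

Now let $\theta$ be one of the remaining types. His efficient equilibrium $(i,j)$ has $j\in J$. Let $\tau$ be the $j$-anchor. By linear programming duality, there is $\lambda_\theta\ge0$ such that $R+\lambda_\theta C^\theta$ is maximized at $(i,j)$. Since $\theta$ can imitate $\tau$,
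\[
r_\theta\le R_{ij}+\lambda_\theta(C^\theta_{ij}-v_\theta)
\le R_{ij}+\lambda_\theta\ip{C^\theta}{E_{ij}-\phi^\tau}
\le R_{ij}+\lambda_\theta\|C^\theta\|_\infty d_j,
\]
where $\|\cdot\|_\infty$ is the largest absolute entry.

If $\epsilon\sum_\theta\lambda_\theta\|C^\theta\|_\infty\le\beta$, summing these inequalities shows that no policy at any horizon beats repeating row $i$. For each realization in the event, this holds for all small $\epsilon$. Fatou's lemma gives $\liminf_{\epsilon\to0}P_K(\mu_\epsilon)\ge cq^K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exchangeable}]
Each column is the best response to a fixed strategy with probability $1/n$, so $\rho\le2/n$. If row $i$ holds $b_i$ column maxima, then $q_i\le b_i/n$. Since $\sum_ib_i=n$, we obtain $\sum_iq_i^K\le(b/n)^{K-1}$. This proves the displayed bound. With no dominant row we have $b\le n-1$, and $2/n\le1-1/n$ for $n\ge3$.

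For optimality of the base, choose $R^\epsilon$ with distinct entries as follows. The first $n-1$ entries of row 1 lie in $[1-\epsilon,1]$, all other entries are at most $1/2$, and the last column has its maximum in row 2. No row is dominant. Fix any $C$ whose unique best response to row 1 is some $j<n$. For small $\epsilon$, the matrix $R^\epsilon+\sqrt\epsilon\,C$ is maximized at $(1,j)$, so this Nash equilibrium is efficient. Hence $q_1\to1-1/n$ as $\epsilon\to0$, and the lower bound of Theorem~\ref{thm:rate} rules out every smaller base.

Finally, let $n=2$ with independent and identically distributed entries. Let $x$ have support $\{i,i'\}$, labeled so that $R_{ij}>R_{i'j}$. With probability $1/8$, column $j$ is the follower's better column in both rows and $C_{ij}>C_{i'j}$. Then $j$ is the unique best response to $x$, and $E_{ij}$ shows that $x\otimes j$ is not efficient. Thus $\rho\le7/8$, while $q\le1/2$ when no row is dominant.
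\end{proof}

\end{document}
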